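# A square root barrier for positively stable weighted block-diagonal Schur complement preconditioners

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study block tridiagonal saddle point matrices with $n$ block rows in which only the first diagonal block is nonzero. The preconditioners are block diagonal, and their blocks are real multiples of the exact nested Schur complements. For strictly decreasing block sizes, we prove that every positively stable choice of weights leaves a ratio of at least $\sqrt{n-2}$ between the largest and smallest eigenvalue moduli. We construct positively stable weights with ratio $\sqrt n+O(\log n)$. The two standard choices of signs give ratios of order at least $n/\log n$. We also determine the optimal order of the ratio when any given number of the largest eigenvalues is discarded. For symmetric systems with a positive definite leading block, suitable weights let GMRES, in exact arithmetic, reduce the residual in the dual Schur complement norm by a factor $\varepsilon$ in $O(n+n^{2/5}\log^{4/5}(1/\varepsilon))$ steps. Without positive stability, the eigenvalue ratio can be bounded independently of $n$.

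**Keywords** Schur complement; block tridiagonal systems; positively stable preconditioners; lower bounds; GMRES.

## 1. Introduction

Saddle point systems with several levels of constraints arise in optimal control and in mixed finite element methods [6, 17]. We consider the $n$-tuple system, $n\ge2$, with the real matrix

$$
\mathcal A=\begin{bmatrix}A_1&B_1^T&&\\ C_1&0&\ddots&\\ &\ddots&\ddots&B_{n-1}^T\\ &&C_{n-1}&0\end{bmatrix}. \tag{1.1}
$$

The nested Schur complements $S_1=A_1$, $S_{j+1}=C_jS_j^{-1}B_j^T$ are assumed to be invertible. By the *symmetric case* we mean that $C_j=B_j$ for all $j$ and that $A_1$ is symmetric positive definite. For nonzero real weights $\alpha_j$, let

$$
\mathcal D_\alpha=\operatorname{diag}\big(\alpha_1S_1,\,-\alpha_2S_2,\,\dots,\,(-1)^{n-1}\alpha_nS_n\big). \tag{1.2}
$$

The weights add essentially nothing to the cost of applying the preconditioner, and its $n$ block solves are independent of one another.

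For $n=2$, preconditioners of this kind are analyzed in [14, 13], and an optimal positive definite scaling is discussed in [15]. Sogn and Zulehner [17] take $\mathcal S=\operatorname{diag}(S_1,\dots,S_n)$. The ratio of the extreme eigenvalue moduli is then, in the worst case, $\cos\frac{\pi}{2n+1}/\sin\frac{\pi}{4n+2}\sim4n/\pi$. Eigenvalue intervals for nonzero diagonal blocks and inexact Schur complements are obtained in [5]. Cai, Ju and Li [7] take $\alpha_j=1$. They prove by the Routh–Hurwitz criterion that this preconditioner is *positively stable*, meaning that all eigenvalues of the preconditioned matrix have positive real parts. They also find in experiments that it performs better than other choices of signs. Their block-triangular preconditioner and the preconditioner of Pearson and Potschka [16] leave only one and two distinct eigenvalues, respectively, but both require sequential block solves.

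We ask how far the block-diagonal preconditioner of [7] can be improved by weights while positive stability is kept. Its worst-case eigenvalue ratio is at least of order $n/\log n$ (Remark 1). We show that the best possible value lies between $\sqrt{n-2}$ and $\sqrt n+O(\log n)$. The possible eigenvalues form a list of $n(n+1)/2$ numbers. If the $M$ largest are discarded, the best possible ratio has order $\sqrt n/(M+1)^{1/4}$. These results do not require symmetry.

Eigenvalues alone do not determine the convergence of GMRES, so we prove iteration bounds separately, in the symmetric case and in exact arithmetic. With weights depending only on $n$, the tolerance $\varepsilon$ is reached in $O(n+\sqrt n\log(1/\varepsilon))$ steps. With weights depending also on $\varepsilon$, it is reached in $O(n+n^{2/5}\log^{4/5}(1/\varepsilon))$ steps. For $\exp(-n^{3/4})\le\varepsilon\le1/2$ this is $O(n)$, which is the optimal worst-case order for block-diagonal preconditioning. In comparison, the annihilating polynomial of [7] has degree $n(n+1)/2$.

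The link between stable polynomials and tridiagonal matrices is classical [18, 19]. Our construction is guided by the Bode–Fano theory of impedance matching [11] and by the use of continued fractions as absorbing boundary conditions [12], although no result from either theory is needed.

Section 2 reduces the problem to a three-term recurrence. Section 3 proves the lower bounds, and Section 4 constructs weights that match them. GMRES is analyzed in Section 5. Section 6 shows that the lower bounds fail without positive stability, and Section 7 contains concluding remarks. Throughout, $c$ and $C$ denote positive absolute constants that may change from line to line.

## 2. Weighted Schur complement based preconditioners for $n$-tuple problems

Let $n_j$ be the order of $S_j$, and put $n_{n+1}=0$. Let $J_k$ be the $k$-by-$k$ matrix with ones on the sub- and superdiagonal and in position $(1,1)$, and zeros elsewhere. Put $\Delta_k=\operatorname{diag}((-1)^{j-1}\alpha_j)_{j\le k}$. The following lemma is a matrix form of the eigenvalue computations in [7, 17].

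**Lemma 2.1.** *In a suitable basis, $\mathcal D_\alpha^{-1}\mathcal A$ is the direct sum, over $k=1,\dots,n$, of $n_k-n_{k+1}$ copies of $\Delta_k^{-1}J_k$. In the symmetric case the basis can be chosen $\mathcal S$-orthonormal.*

*Proof.* Let $\mathcal B_j=S_j^{-1}B_j^T$ and $\mathcal C_j=S_{j+1}^{-1}C_j$ for $j<n$, and let $\mathcal C_n=0$. Since $\mathcal C_j\mathcal B_j=I$, we have $\mathbb R^{n_j}=\ker\mathcal C_j\oplus\operatorname{range}\mathcal B_j$.

Extend each vector $v_k$ of a basis of $\ker\mathcal C_k$ to a chain by $v_j=\mathcal B_jv_{j+1}$, $j<k$, and place $v_j$ in the $j$th block. These chains form a basis, and $\mathcal S^{-1}\mathcal A$ acts on a chain of length $k$ as $J_k$.

In the symmetric case, $\mathcal B_j$ is an isometry with adjoint $\mathcal C_j$ for the inner products given by $S_{j+1}$ and $S_j$. Orthonormal bases of the kernels therefore give an orthonormal basis. ∎

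The polynomials $P_k(\lambda)=\det(J_k-\lambda\Delta_k)/\det J_k$ satisfy

$$
P_k=P_{k-2}-\alpha_k\lambda P_{k-1},\qquad P_{-1}=P_0=1. \tag{2.1}
$$

Let $Z_k$ be the list of the $k$ zeros of $P_k$, and let $Z$ be the concatenation of $Z_1,\dots,Z_n$. Every eigenvalue of $\mathcal D_\alpha^{-1}\mathcal A$ is in $Z$. If $n_1>\dots>n_n$, every member of $Z$ is an eigenvalue.

Let $\rho_0\ge\rho_1\ge\cdots$ be the moduli of the members of $Z$, and let $\sigma$ be the smallest. We study the ratios

$$
\kappa_M=\rho_M/\sigma,\qquad 0\le M<n(n+1)/2 .
$$

They are unchanged when all weights are multiplied by a common factor.

Put $d=1/\alpha_1$. Induction in (2.1) gives

$$
\sum_{\zeta\in Z_k}\zeta=d,\qquad \sum_{\zeta\in Z_k}\frac1\zeta=\alpha_k+\alpha_{k-2}+\cdots,\qquad \prod_{\zeta\in Z_k}\zeta=\frac1{\alpha_1\cdots\alpha_k}, \tag{2.2}
$$

$$
P_k(\lambda)P_{k-1}(-\lambda)+P_k(-\lambda)P_{k-1}(\lambda)=2. \tag{2.3}
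$$

For positive weights we also use the matrix

$$
T_k=|\Delta_k|^{1/2}\Delta_k^{-1}J_k|\Delta_k|^{-1/2}=K_k+d\,e_1e_1^T. \tag{2.4}
$$

Here $K_k$ is skew-symmetric and tridiagonal. Its superdiagonal entries are $(-1)^{j-1}b_j$, where $b_j=(\alpha_j\alpha_{j+1})^{-1/2}$. The next lemma follows from standard arguments; compare [4, 18, 19].

**Lemma 2.2.** *The list $Z$ lies in the open right half-plane if and only if all weights are positive. In that case, $|\zeta|\le\max(d,\|K_k\|)$ for $\zeta\in Z_k$.*

*Proof.* If $Z$ lies in that half-plane, the products in (2.2) are positive, and hence so are the weights.

Conversely, let the weights be positive and let $T_kv=\zeta v$ with $\|v\|=1$. The tridiagonal structure forces $v_1\ne0$, so $\operatorname{Re}\zeta=d|v_1|^2\in(0,d]$.

Suppose that $\zeta$ is not real. With $\Sigma=\operatorname{diag}(1,-1,\dots)$, the matrix $\Sigma T_k$ is symmetric, so $v^*\Sigma v=0$. Thus the odd-indexed and even-indexed parts of $v$ have equal norms. The even rows of $T_kv=\zeta v$ now give $|\zeta|\le\|K_k\|$. ∎

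**Remark 1.** For the weights $\alpha_j=1$ of [7], the solution of (2.1) is

$$
P_k(2\sinh t)=\frac{e^{-(k+1/2)t}\cosh(t/2)+(-1)^ke^{(k+1/2)t}\sinh(t/2)}{\cosh t}.
$$

For large odd $k$, this vanishes at a positive $t=O(k^{-1}\log k)$. Since $1\in Z$, we obtain $\kappa_0\ge cn/\log n$.

Weights already help for twofold problems ($n=3$). The preconditioners of [17] and [7] give $\kappa_0\approx4.05$ and $\kappa_0\approx2.32$. For $\alpha=(1,2,1)$, the members of $Z$ are approximately

$$
1,\qquad 0.5\pm0.5i,\qquad 0.6478,\qquad 0.1761\pm0.8607i,
$$

and $\kappa_0\approx1.54$.

## 3. Lower bounds for positively stable preconditioners

In this section all weights are positive. Square roots are taken with nonnegative real part. We need the elementary inequality

$$
\operatorname{Re}\sqrt{1+w^2}\le\frac{|w|\,|\operatorname{Re}w|}{\sqrt{|w|^2-1}},\qquad |w|>1. \tag{3.1}
$$

To verify it, put $u=\operatorname{Re}w$ and $y=|w|^2-1$. Then $|1+w^2|=\sqrt{y^2+4u^2}\le y+2u^2/y$ and $\operatorname{Re}(1+w^2)=2u^2-y$. The square of the left side of (3.1) is the mean of these two quantities.

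**Lemma 3.1.** *For $2\le k\le n$ and $r>0$,*

$$
\sum_{\zeta\in Z_k\cup Z_{k-1}}\operatorname{Re}\sqrt{1+r^2/\zeta^2}\ \ge\ 2k-1. \tag{3.2}
$$

*A term with $|\zeta|<r$ is at most $\Phi_r(|\zeta|^{-2})\operatorname{Re}\zeta$, where $\Phi_r(y)=r^2y^{3/2}/\sqrt{r^2y-1}$.*

*Proof.* For real $x$, identity (2.3) at $\lambda=irx$ gives

$$
1\le|P_k(irx)P_{k-1}(irx)|^2=\prod_{\zeta\in Z_k\cup Z_{k-1}}|1+r^2x^2/\zeta^2|.
$$

For $a\notin(-\infty,0)$, differentiation with respect to $a$ shows that

$$
\frac1\pi\int_{-1}^1\frac{\log(1+ax^2)}{x^2\sqrt{1-x^2}}\,dx=2\big(\sqrt{1+a}-1\big).
$$

Taking logarithms in the first display and integrating against this weight proves (3.2). The last assertion is (3.1) with $w=r/\zeta$. ∎

**Theorem 3.2.** *Every choice of positive weights satisfies $\kappa_0\ge\sqrt{n-2}$.*

*Proof.* We may assume $n\ge4$ and scale the weights so that $\rho_0=1$. Since $Z_1=\{d\}$, we have $d\le1$. Suppose that $\kappa_0^2<n-2$. Then $|\zeta|^{-2}\in[1,n-2]$ for all $\zeta\in Z$.

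Take $r^2=1+4/n^2$. The function $\Phi_r$ first decreases and then increases, so its maximum on $[1,n-2]$ is attained at an endpoint. Using $y^{3/2}/\sqrt{y-1}\le y+1$ for $y\ge2$, we find

$$
\Phi_r(1)=\frac n2+\frac2n<n-\frac12,\qquad \Phi_r(n-2)\le r(n-1)<n-1+\frac2n\le n-\frac12 .
$$

Lemma 3.1 and the first identity in (2.2) give $2k-1<(n-\tfrac12)\,2d\le2n-1$ for $k=n$, a contradiction. ∎

When large eigenvalues are discarded, the bound $d\le1$ is lost. The next lemma replaces it. It shows that if the eigenvalues in the unit disc have a large sum, then the shorter chains must have many eigenvalues outside the disc. Define

$$
s_k=\#\{\zeta\in Z_k:|\zeta|>1\},\qquad t_k=\sum_{\zeta\in Z_k,\ |\zeta|\le1}\operatorname{Re}\zeta\ \le\ k .
$$

**Lemma 3.3.** *If $1\le j\le t_k/2$, then $j\le132\,(1+s_j+s_k)$.*

*Proof.* Let $G_l(w)=\prod_{\zeta\in Z_l}(1-\zeta w)/(1+\zeta w)$. With $w=1/\lambda$, this equals $(-1)^lP_l(\lambda)/P_l(-\lambda)$. By (2.3), $G_l-G_{l-1}=O(w^{2l-1})$ as $w\to0$. Since $j<k$, it follows that $G_j-G_k=O(w^{2j+1})$.

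Separate the zeros outside the unit disc from the others by writing

$$
G_l(w)=\frac{a_l(w)}{a_l(-w)}e^{-\phi_l(w)},\qquad a_l(w)=\prod_{|\zeta|>1}(1-\zeta w),\qquad \phi_l(w)=2\sum_{m\text{ odd}}\frac{w^m}{m}\sum_{|\zeta|\le1}\zeta^m ,
$$

where $\zeta$ runs over $Z_l$. The inner sums are real. For odd $m$ and $|\zeta|\le1$ we have $|\operatorname{Re}\zeta^m|\le m\operatorname{Re}\zeta$. Hence

$$
|\phi_l(w)-2t_lw|\le\tfrac2{15}t_l|w|\qquad(|w|\le\tfrac14).
$$

Put $t=t_k$ and $\phi=\phi_k-\phi_j$. Because $t_j\le j\le t/2$,

$$
|\phi(w)|\le3t|w|\quad(|w|\le\tfrac14),\qquad \phi(w)\ge tw/2\quad(0\le w\le\tfrac14).
$$

The polynomial $a(w)=a_j(w)a_k(-w)$ has degree $s=s_j+s_k$, and

$$
E(w):=a(w)-a(-w)e^{-\phi(w)}=O(w^{2j+1}).
$$

Let $r=j/(8t)\le1/16$ and $\mu=\max_{|w|=r}|a(w)|>0$. On $|w|=4r$ we have $|E|\le2\cdot4^se^{3j/2}\mu$. The maximum principle for $E(w)/w^{2j+1}$ then gives $|E|\le4^se^{-j}\mu$ on $|w|\le r$.

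On the interval $[r/2,r]$ we have $e^{-\phi}\le e^{-j/32}$, and therefore $|a|\le2\cdot4^se^{-j/32}\mu$ there.

By Bernstein's inequality, a polynomial of degree $s$ bounded by one on $[-1,1]$ is bounded by $(|x|+\sqrt{|x|^2+1})^s$ at every complex $x$. The affine map from $[r/2,r]$ onto $[-1,1]$ sends the circle $|w|=r$ into $|x|\le7$. Thus $\mu\le15^s\max_{[r/2,r]}|a|$. We conclude that $e^{j/32}\le2\cdot60^s$, which implies the assertion. ∎

**Theorem 3.4.** *For all positive weights and all $0\le M<n(n+1)/2$,*

$$
\kappa_M\ge c\,\frac{\sqrt n}{(M+1)^{1/4}} .
$$

*Proof.* Since $\kappa_M\ge1$, we may assume $M<n^2/16$. Scale the weights so that $\rho_M=1$. Then $\sum_ks_k\le M$.

Summing Lemma 3.3 over $j\le J=\lfloor t_k/2\rfloor$ gives $J^2/2\le132\,(J(1+s_k)+M)$. Hence, for every $k$,

$$
t_k\le C(1+s_k+\sqrt M).
$$

By averaging, there is a $k\in(n/2,n]$ with

$$
s_k+s_{k-1}\le4M/n\le\min(n/4,\sqrt M).
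$$

Apply Lemma 3.1 to this $k$ with $r=\sqrt2$. Each term with $|\zeta|>1$ is less than $2$. For the other terms, use $\Phi_r(y)\le2y$ for $y\ge1$. This yields

$$
n\le2k-1\le\frac n2+2\kappa_M^2(t_k+t_{k-1})\le\frac n2+C\kappa_M^2\sqrt{M+1}. \qquad∎
$$

## 4. Positively stable preconditioners that match the lower bounds

We generate weights from orthogonal polynomials. Let $\nu$ be an even, finite, positive measure on $\mathbb R$ whose support is compact and infinite, and let $d=\nu(\mathbb R)$. Its orthonormal polynomials satisfy $x\pi_{j-1}=b_j\pi_j+b_{j-1}\pi_{j-2}$ with $b_j>0$ and $\pi_{-1}=0$. Define

$$
\alpha_1=\frac1d,\qquad \alpha_{j+1}=\frac1{\alpha_jb_j^2},\qquad F(\lambda)=\int\frac{d\nu(x)}{\lambda-ix}. \tag{4.1}
$$

The matrices $T_k$ of (2.4) are then the leading sections of an operator $T=K+d\,e_1e_1^T$ on $\ell^2$. Multiplying the $\pi_j$ by suitable unimodular constants identifies $T$ unitarily with

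$$
f\mapsto ixf+\int f\,d\nu\qquad\text{on }L^2(\nu).
$$

Under this identification, $T_k$ is the compression of $T$ to the polynomials of degree less than $k$.

For $\operatorname{Re}\lambda\ge0$ and $|\lambda|<1$, put $g(\lambda)=\operatorname{Re}\operatorname{arsinh}\lambda$. Integration along a horizontal segment gives

$$
0\le g(\lambda)\le\frac{\operatorname{Re}\lambda}{\sqrt{1-|\lambda|^2}}. \tag{4.2}
$$

The following test excludes eigenvalues for all chain lengths at once.

**Lemma 4.1.** *Assume that $d\nu\ge a\sqrt{1-x^2}\,dx$ on $[-1,1]$. If $\lambda\in Z$ and $|\lambda|\le1/2$, then*

$$
|F(\lambda)-1|\ge c\,a\,e^{-2ng(\lambda)}.
$$

*Proof.* Let $f$ be an eigenvector of $T_k$ for $\lambda$. Its first coordinate is nonzero, so we may assume $\int f\,d\nu=1$. Then $(\lambda-ix)f-1$ is a multiple of $\pi_k$. Evaluation at $z=-i\lambda$ shows that $\pi_k(z)\ne0$ and

$$
f(x)=\frac{1-\pi_k(x)/\pi_k(z)}{\lambda-ix}.
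$$

The conditions $\int f\,d\nu=1$ and $\int f\pi_k\,d\nu=0$ combine to give

$$
F(\lambda)-1=\frac1{\pi_k(z)^2}\int\frac{\pi_k(x)^2}{\lambda-ix}\,d\nu(x).
$$

Put $p(x)=(1-x^2)\pi_k(x)^2$. Bounding the modulus of the integral below by its real part, we obtain

$$
|F(\lambda)-1|\ge\frac{a\operatorname{Re}\lambda}{|\pi_k(z)|^2}\,I,\qquad I=\int_0^\pi\frac{p(\cos\theta)}{|z-\cos\theta|^2}\,d\theta. \tag{4.3}
$$

Write $z=(\xi+\xi^{-1})/2$ with $|\xi|=e^{-g}$, where $g=g(\lambda)$. Since $2|\xi||z-\cos\theta|=|e^{i\theta}-\xi||e^{-i\theta}-\xi|$, the Poisson kernel satisfies

$$
\frac{1-|\xi|^2}{|e^{i\theta}-\xi|^2}\le\frac{e^{2g}-1}{|z-\cos\theta|^2}.
$$

Poisson's formula for the polynomial $\xi^{2k+2}p((\xi+\xi^{-1})/2)$ therefore gives

$$
\tfrac34|\pi_k(z)|^2\le|p(z)|\le\pi^{-1}e^{(2k+2)g}(e^{2g}-1)\,I\le Ce^{2ng}\,I\operatorname{Re}\lambda .
$$

The last step uses (4.2). Substitution into (4.3) completes the proof. ∎

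We now choose $\nu$ so that $F$ is very close to $1$ near the origin while the mass $d$ stays small.

**Proposition 4.2.** *For $0<\delta\le1/4$, there are positive weights with*

$$
d\le n\delta^2(1+\delta^2)+C\delta\log n+\frac1{4n} \tag{4.4}
$$

*such that, with $X=\max(1,d)$:*

1. *every $\zeta\in Z$ satisfies $\delta<|\zeta|\le X$;*
2. *at most $18X^2$ members of $Z$ have modulus greater than an absolute constant $C$.*

*Proof.* *Step 1: the measure.* Let $N=\lceil4n\delta(1+\delta^2)/\pi\rceil\le n$, and set

$$
\theta_j=\arcsin\Big(\frac{2j-1}N-1\Big),\qquad W(\lambda)=\prod_{j=1}^N\frac{\lambda-\delta e^{i\theta_j}}{\lambda+\delta e^{-i\theta_j}},\qquad \tau=\delta\sum_{j=1}^N\cos\theta_j. \tag{4.5}
$$

Let $h(\lambda)=\sqrt{1+\lambda^2}-\lambda$ in the right half-plane, where $\operatorname{Re}h>0$. It extends to an odd analytic function off $[-i,i]$, namely $h(\lambda)=\lambda^{-1}/(1+\sqrt{1+\lambda^{-2}})$. Let $\beta$ be a large absolute multiple of $\log n$, to be fixed in Step 3. Define

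$$
R(\lambda)=W(\lambda)\exp\Big(-\frac{h(\lambda)}n-\beta\,h\Big(\frac\lambda{2\delta}\Big)\Big),\qquad F=\frac{1-R}{1+R}.
$$

In the right half-plane, $|R|<1$ and hence $\operatorname{Re}F>0$. Moreover,

$$
\lim_{\lambda\to\infty}\lambda F(\lambda)=d:=\tau+\frac{\beta\delta}2+\frac1{4n}.
$$

By the Nevanlinna representation theorem [1], an analytic function with these two properties has the form (4.1) for a positive measure $\nu$ of mass $d$. This measure is the weak limit of $\pi^{-1}\operatorname{Re}F(t+ix)\,dx$ as $t\downarrow0$. It is even because $F$ is real on the positive axis. The bound (4.4) follows from (A.1) in the appendix.

For $|x|<1$, the boundary values satisfy $|R(ix)|\le\exp(-\sqrt{1-x^2}/n)$. Since $\operatorname{Re}F\ge(1-|R|)/(1+|R|)$,

$$
d\nu\ge\frac1\pi\tanh\frac{\sqrt{1-x^2}}{2n}\,dx\ge\frac{\sqrt{1-x^2}}{8n}\,dx\qquad\text{on }[-1,1]. \tag{4.6}
$$

*Step 2: the outer bound.* Let $|\lambda|>1$. Then $|h(\lambda)|\le1/|\lambda|$ and $|h(\lambda/(2\delta))|\le3\delta/(2|\lambda|)$. Expansion in odd powers, as in Lemma 3.3, gives $|\log W|\le2\tau/((1-\delta^2)|\lambda|)\le3\tau/|\lambda|$. Therefore

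$$
|\log R(\lambda)|\le\frac{3d+1/(4n)}{|\lambda|}<\frac{\pi X}{|\lambda|}. \tag{4.7}
$$

In $|\lambda|>1$ the function $F$ is meromorphic, and $|R|=1$ on the imaginary axis. Hence $\nu$ has only isolated atoms outside $[-1,1]$, located where $R(ix)=-1$. By (4.7), its support lies in $[-X,X]$. Thus $\|K\|\le X$, and Lemma 2.2 gives $|\zeta|\le X$.

*Step 3: the inner bound.* Let $\operatorname{Re}\lambda>0$ and $|\lambda|\le\delta$. Then $\operatorname{Re}h(\lambda/(2\delta))\ge(\sqrt3-1)/2>1/3$. Also $g(\lambda)\le(1+\delta^2)\operatorname{Re}\lambda$ by (4.2). By (A.2) and the choice of $N$,

$$
|R(\lambda)|\le e^{2\pi}n^2e^{-\beta/3}e^{-2ng(\lambda)}.
$$

We have $|F-1|\le4|R|$ whenever $|R|\le1/2$. If $\beta/\log n$ is a sufficiently large absolute constant, then $|F(\lambda)-1|$ is smaller than the bound of Lemma 4.1 with $a=1/(8n)$. In view of (4.6), $\lambda\notin Z$. This proves assertion 1.

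*Step 4: powers of $T$.* Let $|\lambda|>1$. We show that $\lambda-T$ is invertible and estimate its inverse.

- If $\operatorname{Re}\lambda<0$, then $\|(\lambda-T)^{-1}\|\le1/|\operatorname{Re}\lambda|$, because $T+T^*\ge0$.
- If $\operatorname{Re}\lambda>0$, then $|1-F|\ge|R|\ge e^{-\pi X}$ by (4.7). Since $F=d\,e_1^T(\lambda-K)^{-1}e_1$, the Sherman–Morrison formula gives $\|(\lambda-T)^{-1}\|\le1/\operatorname{Re}\lambda+de^{\pi X}/(\operatorname{Re}\lambda)^2$.
- If $\operatorname{Re}\lambda=0$, then $\lambda-K$ is Fredholm of index zero by Step 2, and so is $\lambda-T$. A null vector $f$ satisfies $\int f\,d\nu=0$, as one sees from the real part of $\langle Tf,f\rangle$. It is then supported on a single atom, and hence is zero.

Thus $\log\|(\lambda-T)^{-1}\|$ is subharmonic in $|\lambda|>1$. For $1<|\lambda|\le3$ it is at most $5X+2\log(1/|\operatorname{Re}\lambda|)$. Averaging over discs of radius $1/2$ bounds it by $CX$ on $|\lambda|=2$. Cauchy's formula now gives

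$$
\|T^j\|\le e^{CX}2^j. \tag{4.8}
$$

*Step 5: truncation.* We claim that $\|T_k^j\|\le2\|T^j\|$ for $k\ge3j$. Split a vector as $v=v'+v''$, where $v'$ consists of its first $2j$ coordinates. By tridiagonality, $T_k^jv'=T^jv'$.

If the first $j$ coordinates of $y$ vanish, then $K^jy=T^jy$. Since $K$ is normal, Jensen's inequality gives

$$
\|Ky\|^j\le\|K^jy\|\,\|y\|^{j-1}\le\|T^j\|\,\|y\|^j .
$$

This applies to each $y=T_k^lv''$ with $0\le l<j$, and for these vectors $T_ky$ is a coordinate projection of $Ky$. Hence $\|T_k^jv''\|\le\|T^j\|\,\|v''\|$, and the claim follows.

Take $j=\lceil X\rceil$. By (4.8), the spectral radius of $T_k$ is at most $(2e^{CX}2^j)^{1/j}$ for every $k\ge3j$, which is bounded by an absolute constant. The lists $Z_k$ with $k<3j$ contain at most $9j^2/2\le18X^2$ numbers. This proves assertion 2. ∎

**Theorem 4.3.** *The infimum of $\kappa_0$ over all positive weights lies between $\sqrt{n-2}$ and $\sqrt n+C\log n$. Moreover, for each $0\le M<n(n+1)/2$ there are positive weights with*

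$$
\kappa_M\le C\frac{\sqrt n}{(M+1)^{1/4}},\qquad \kappa_M\frac d\sigma\le Cn,\qquad \kappa_0\le Cn. \tag{4.9}
$$

*Thus Theorem 3.4 is sharp up to an absolute constant for every $M$.*

*Proof.* The lower bound is Theorem 3.2. Apply Proposition 4.2 with $\delta=1/(\sqrt n+\gamma\log n)$, where $\gamma$ is a large absolute constant. Then $n\delta^2\le1-\gamma\delta\log n$ and $\gamma\delta\log n\ge1/(\sqrt n+1)$. Hence (4.4) gives

$$
d\le1-\tfrac12\gamma\delta\log n+\frac1{4n}\le1 .
$$

Therefore $X=1$ and $\kappa_0\le\sqrt n+\gamma\log n$. Since $d/\sigma\le\kappa_0$, these weights also satisfy (4.9) for $M<25$.

For $M\ge25$, take $\delta=c_0M^{1/4}/\sqrt n\le c_0$, where $c_0$ is a small absolute constant. By (4.4),

$$
d\le2c_0^2\sqrt M+Cc_0M^{1/4}+\tfrac18\le\sqrt M/5 .
$$

Thus $X\le\sqrt M/5$ and $18X^2\le M$, so $\rho_M\le C$. The three quantities in (4.9) are at most $C/\delta$, $CX/\delta^2$ and $X/\delta$, respectively. The stated bounds follow. ∎

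## 5. Convergence of the GMRES method

In this section we assume the symmetric case and exact arithmetic. GMRES is preconditioned from the right and minimizes the residual norm $\|\mathbf r\|_{\mathcal S^{-1}}=(\mathbf r^T\mathcal S^{-1}\mathbf r)^{1/2}$. This norm does not depend on the weights. The tolerance $\varepsilon\in(0,1/2]$ is reached when $\|\mathbf r_m\|_{\mathcal S^{-1}}\le\varepsilon\|\mathbf r_0\|_{\mathcal S^{-1}}$.

Spending one step on each outlying eigenvalue is a familiar device [3, 8]. The additional point here is that $T_k+T_k^*$ has rank one, which controls the effect of nonnormality.

**Theorem 5.1.** *In the symmetric case, for any positive weights and any $0\le M<n(n+1)/2$, the tolerance $\varepsilon$ is reached within*

$$
C\Big[M+\kappa_M\Big(\frac d\sigma+\log\frac{n\kappa_0}\varepsilon\Big)\Big]
$$

*steps.*

*Proof.* Scale the weights so that $\rho_M=1$. Then $\sigma=1/\kappa_M$ and $d\le\rho_0\le\kappa_0$.

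*Step 1: reduction to $T_k$.* By (2.2), $\alpha_j\le n/\sigma$. The identity $\operatorname{tr}T_n^2=d^2-2\sum_{j<n} b_j^2$ gives $b_j^2\le n\rho_0^2$. Since $1/\alpha_{j+1}=\alpha_jb_j^2$ and $1/\alpha_1=d$, we obtain $\max\alpha_j/\min\alpha_j\le n^3\kappa_0^2$.

Let $q$ be a real polynomial of degree at most $m$ with $q(0)=1$. By transposition, the $\mathcal S^{-1}$-norm of $q(\mathcal A\mathcal D_\alpha^{-1})$ equals the $\mathcal S$-norm of $q(\mathcal D_\alpha^{-1}\mathcal A)$. Lemma 2.1 and (2.4) therefore give

$$
\frac{\|\mathbf r_m\|_{\mathcal S^{-1}}}{\|\mathbf r_0\|_{\mathcal S^{-1}}}\le n^{3/2}\kappa_0\max_{k\le n}\|q(T_k)\|. \tag{5.1}
$$

*Step 2: the polynomial and the contour.* Let $p\ge M+1$ be an integer, and let $\mathrm{Ch}_p$ be the Chebyshev polynomial of the first kind. Take $q=\Pi\,\chi\,\psi^{48p}$, where

$$
\Pi(\lambda)=\prod_{\zeta\in Z,\,|\zeta|>1}\Big(1-\frac\lambda\zeta\Big),\qquad \chi(\lambda)=\frac{\mathrm{Ch}_p\big(1+(\lambda^2+\sigma^2/16)/18\big)}{\mathrm{Ch}_p(1+\sigma^2/288)},\qquad \psi(\lambda)=1-\frac\lambda6+\frac{\lambda^2}{36}.
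$$

Its degree is at most $99p$.

Choose $\rho\in[2,3]$ at distance at least $1/(2p)$ from the modulus of every member of $Z$. This is possible because at most $M$ of these moduli exceed one. Put $\eta=\sigma/(4p)$, and let $\Gamma$ be the boundary of

$$
\{\lambda:\ \sigma/2<|\lambda|<\rho,\ \operatorname{Re}\lambda>-\eta\}.
$$

The distance from $\Gamma$ to $Z$ is at least $\eta$. The factor $\Pi$ cancels the poles of $(\lambda-T_k)^{-1}$ outside $\Gamma$, so

$$
q(T_k)=\frac1{2\pi i}\oint_\Gamma q(\lambda)(\lambda-T_k)^{-1}d\lambda .
$$

*Step 3: the scalar factors.* Let $\lambda\in\Gamma$ and $u=|\operatorname{Re}\lambda|$. With $w=\lambda/6$,

$$
|\psi|^2=1-|w|^2+|w|^4-2|1-w|^2\operatorname{Re}w .
$$

Since $|w|\le1/2$ and $\operatorname{Re}\lambda\ge-\eta$, this gives

$$
|\psi(\lambda)|\le\exp\big(\eta-u/24-|\lambda|^2/96\big). \tag{5.2}
$$

The numerator of $\chi$ equals $\cosh(2p\operatorname{arsinh}v)$, where $v=\frac16\sqrt{\lambda^2+\sigma^2/16}$ and $|v|<0.51$. Inequality (3.1), applied at $4\lambda/\sigma$, gives $\operatorname{Re}v\le u/(3\sqrt3)$. By (4.2), $g(v)\le u/4$. The denominator of $\chi$ is $\cosh(2p\operatorname{arsinh}(\sigma/24))$. Hence

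$$
|\chi(\lambda)|\le2\exp(pu/2-p\sigma/13). \tag{5.3}
$$

*Step 4: the resolvent.* We use the triangular model of Livšic; see [2]. Bring $T_k$ to upper triangular Schur form, with diagonal $\zeta_1,\dots,\zeta_k$. In this basis $T_k+T_k^*=yy^*$ with $\|y\|^2=2d$. Thus the $(j,l)$ entry of $T_k$ is $y_j\bar y_l$ for $j<l$, and $|y_j|^2=2\operatorname{Re}\zeta_j$. Back substitution shows that the $(j,l)$ entry of the resolvent, for $j<l$, is

$$
\frac{y_j\bar y_l}{(\lambda-\zeta_j)(\lambda-\zeta_l)}\prod_{j<t<l}\frac{\lambda+\bar\zeta_t}{\lambda-\zeta_t}.
$$

Consequently,

$$
\|(\lambda-T_k)^{-1}\|\le\Big(\frac1\eta+\frac{2d}{\eta^2}\Big)\prod_{\zeta\in Z_k}\max\Big(1,\Big|\frac{\lambda+\bar\zeta}{\lambda-\zeta}\Big|\Big).
$$

If $\operatorname{Re}\lambda\le0$, the product equals one. Otherwise $\lambda$ lies on one of the two circular arcs, and

$$
\Big|\frac{\lambda+\bar\zeta}{\lambda-\zeta}\Big|^2=1+\frac{4u\operatorname{Re}\zeta}{|\lambda-\zeta|^2}.
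$$

By (2.2), the factors with $|\zeta|\le1$ then contribute at most $e^{6d/\sigma}$. The remaining factors, multiplied by $|\Pi(\lambda)|$, contribute at most $|\Pi(-\lambda)|$.

The inequality $|1+z|\le\exp(\operatorname{Re}z+|z|^2/2)$ and the conjugate symmetry of $Z$ give $|\Pi(\pm\lambda)|\le\exp(Mu+M|\lambda|^2/2)$. So, on all of $\Gamma$,

$$
|\Pi(\lambda)|\,\|(\lambda-T_k)^{-1}\|\le\frac{1+2d}{\eta^2}\exp\Big(\frac{6d}\sigma+Mu+\frac{M|\lambda|^2}2\Big). \tag{5.4}
$$

*Step 5: conclusion.* Combine (5.2)–(5.4). The terms in $u$ and $|\lambda|^2$ have a nonpositive sum, so

$$
\|q(T_k)\|\le C(1+d)\frac{p^2}{\sigma^2}e^{6d/\sigma-p\sigma/13}\le C\kappa_0^5\,e^{6d/\sigma-p\sigma/26}.
$$

By (5.1), it suffices to take $p\ge M+1$ with $p\sigma\ge C(d/\sigma+\log(n\kappa_0/\varepsilon))$. ∎

**Theorem 5.2.** *Consider the symmetric case, let $0<\varepsilon\le1/2$, and put $L=\log(1/\varepsilon)$.*

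1. *There are positive weights depending only on $n$ for which the tolerance $\varepsilon$ is reached within $C(n+\sqrt n\,L)$ steps.*
2. *There are positive weights depending only on $n$ and $\varepsilon$ for which it is reached within $C(n+n^{2/5}L^{4/5})$ steps.*
3. *There are a symmetric system (1.1) and an initial residual for which every nonsingular block-diagonal preconditioner requires at least $3n/4$ steps.*

*Proof.* For the weights in (4.9), Theorem 5.1 gives the bound

$$
C\big(n+M+\sqrt n\,(M+1)^{-1/4}L\big).
$$

Taking $M=0$ proves assertion 1. Taking $M=\lfloor(nL^2)^{2/5}\rfloor$ proves assertion 2, provided that $M<n(n+1)/2$. Otherwise any weights suffice, because $P_1\cdots P_n$ annihilates the preconditioned matrix by Lemma 2.1.

For assertion 3, take $\mathcal A=J_n$, so that $\mathcal S=I$. All entries of $y=J_n^{-1}e_n$ are $\pm1$. Let $m=\lceil3n/4\rceil-1$. Let $\mathbf r_0$ agree with $y$ in the first $n-m$ coordinates and vanish elsewhere.

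By tridiagonality, the correction made in $m$ steps has last coordinate zero. Hence $y^T\mathbf r_m=y^T\mathbf r_0=n-m$. It follows that $\|\mathbf r_m\|/\|\mathbf r_0\|\ge\sqrt{1-m/n}>1/2$. ∎

**Remark 2.** Assertions 2 and 3 determine the optimal worst-case order for $L\le n^{3/4}$. By Theorem 3.4, all positive weights satisfy $M+\kappa_ML\ge c\,n^{2/5}L^{4/5}$ for every $M$. The exponents in assertion 2 therefore cannot be improved by inserting other weights into Theorem 5.1. We do not prove a matching lower bound for GMRES itself when $L$ is much larger than $n^{3/4}$.

## 6. A bounded eigenvalue ratio without positive stability

The following example shows that Theorem 3.2 fails for weights of mixed signs. It uses the fact that nested commutators of matrices near the identity converge rapidly to the identity, as in the Solovay–Kitaev algorithm [9] and in [10].

**Theorem 6.1.** *There is a sequence $\alpha_1,\alpha_2,\dots$ with values in $\{\pm1,\pm2\}$ such that $\kappa_0\le80$ for every $n$.*

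*Proof.* Let

$$
U=\begin{bmatrix}1&0\\-\lambda&1\end{bmatrix},\qquad V=\begin{bmatrix}1&-\lambda\\0&1\end{bmatrix}.
$$

For integer weights, (2.1) shows that $P_k(\lambda)$ is an entry of the row vector $(1,1)\,U^{\alpha_1}V^{\alpha_2}U^{\alpha_3}\cdots$, where the product has $k$ factors. Define words in $U^{\pm1}$ and $V^{\pm1}$ by $U_0=U$, $V_0=V$ and

$$
U_{l+1}=U_lV_lU_l^{-2}V_l^{-1}U_l,\qquad V_{l+1}=V_lU_lV_l^{-2}U_l^{-1}V_l .
$$

By induction, these are alternating products of powers of $U$ and $V$ with exponents in $\{\pm1,\pm2\}$. The first and last powers in $U_l$ are $U^1$, and those in $V_l$ are $V^1$. Since $U_l$ is an initial segment of $U_{l+1}$, the exponents define an infinite sequence

$$
\alpha=(1,1,-2,-1,1,1,1,-2,-1,1,\dots).
$$

Let $|\lambda|\le1/40$, and let $\epsilon_l$ be the largest distance from $I$ of the four matrices $U_l^{\pm1}$, $V_l^{\pm1}$. Expand the six-factor products about $I$, using $Y+Y^{-1}-2I=-(Y-I)(Y^{-1}-I)$ for the linear terms. If $\epsilon_l\le1/40$, this gives

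$$
\epsilon_{l+1}\le3\epsilon_l^2+(1+\epsilon_l)^6-1-6\epsilon_l\le19\epsilon_l^2\le\epsilon_l/2 .
$$

Hence $\epsilon_l\le2^{-l}/40$.

Every initial segment of the infinite word is a product containing at most five of the words $U_l^{\pm1}$, $V_l^{\pm1}$ for each $l$. Its distance from $I$ is therefore at most $e^{1/4}-1<0.3$. Thus $|P_k(\lambda)-1|<0.3\sqrt2<1$, which shows that $\sigma>1/40$.

Finally, the absolute row sums of $\Delta_k^{-1}J_k$ are at most $2$, so $\rho_0\le2$. ∎

This example concerns only the moduli of the eigenvalues. We claim no GMRES bound for it.

## 7. Concluding remarks

For the systems (1.1), we have determined how small the eigenvalue ratio of a positively stable preconditioner of the form (1.2) can be in the worst case. The answer is $\sqrt n+O(\log n)$, and it has order $\sqrt n/(M+1)^{1/4}$ when the $M$ largest members of $Z$ are discarded. In the symmetric case, the corresponding weights let GMRES reach tolerances as small as $\exp(-n^{3/4})$ in $O(n)$ steps.

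The construction relies on exponentially accurate cancellation. It uses both the exactness of the Schur complements and the vanishing of the later diagonal blocks, and we have not analyzed inexact solves or rounding errors. It remains open whether $n+n^{2/5}\log^{4/5}(1/\varepsilon)$ is the optimal order of the GMRES step count for positive weights when $\log(1/\varepsilon)$ lies between $n^{3/4}$ and $n^2$.

## Appendix. An estimate for the product (4.5)

**Lemma A.1.** *For $N\ge1$, the quantities in (4.5) satisfy*

$$
\tau\le\delta\,(\pi N/4+2), \tag{A.1}
$$

$$
\log|W(\lambda)|\le-\frac{\pi N}{2\delta}\operatorname{Re}\lambda+2\log N+2\pi\qquad(\operatorname{Re}\lambda>0,\ |\lambda|\le\delta). \tag{A.2}
$$

*Proof.* By scaling, assume $\delta=1$. In the variable $y=(1+\sin\theta)/2\in[0,1]$, the nodes $\theta_j$ are the midpoints of $N$ equal intervals. For a function $f$ of bounded variation, therefore,

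$$
\sum_jf(\theta_j)\le N\int_0^1f\,dy+\operatorname{Var}f. \tag{A.3}
$$

Taking $f=\cos\theta$ gives (A.1).

For (A.2), take

$$
f(\theta)=\log\Big|\frac{\lambda-e^{i\theta}}{\lambda+e^{-i\theta}}\Big|\le0,\qquad |\theta|\le\frac\pi2 .
$$

The Fourier series of the logarithm gives

$$
\int_0^1f\,dy=\frac12\int_{-\pi}^{\pi}\log|\lambda-e^{i\theta}|\cos\theta\,d\theta=-\frac\pi2\operatorname{Re}\lambda .
$$

The negative level sets of $\omega\mapsto\log|(\lambda-\omega)/(\lambda+\bar\omega)|$ are circles in the open right half-plane. Each meets the unit circle at most twice. Hence $f_N=\max(f,-\log N)$ has variation at most $2\log N$.

With $\theta_0=\arg\lambda$, we have $|\lambda-e^{i\theta}|\ge|\theta-\theta_0|/\pi$ and $|\lambda+e^{-i\theta}|\le2$. Therefore

$$
N\int_0^1(f_N-f)\,dy\le\frac N2\int_{\mathbb R}\log^+\frac{2\pi}{N|t|}\,dt=2\pi .
$$

Applying (A.3) to $f_N\ge f$ proves (A.2). ∎
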